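\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\newtheorem*{question}{Question}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Local connectivity of large fiber graphs\\ of two-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact tests for contingency tables use random walks on fiber graphs. For $n\times n$ tables with all row and column sums $r>2$, Potka showed that the connectivity is the minimum degree $\binom n2$, although degrees can be as large as $2\binom n2^2$. We prove that in a large fiber graph any two tables are joined by as many disjoint paths as the smaller of their two degrees, and that all these paths can be taken within an additive constant of the shortest length. This holds for tables with positive margins and at least three rows and three columns, provided that either one of the two dimensions, or three row sums and three column sums, exceed an absolute constant. It covers all but finitely many of Potka's graphs with $n\geq3$. For tables with two rows the statement fails.
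\end{abstract}

\section{Introduction}

We study disjoint paths between two-way contingency tables with the same margins. Let $\mathbf r=(r_1,\dots,r_m)$ and $\mathbf c=(c_1,\dots,c_n)$ be vectors of positive integers with the same sum. A \emph{table} is an $m\times n$ matrix of non-negative integers with row sums $\mathbf r$ and column sums $\mathbf c$. A \emph{move} is a matrix whose non-zero entries form a submatrix $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The \emph{fiber graph} $G(\mathbf r,\mathbf c)$ has the tables as vertices, and two tables are adjacent if they differ by a move. We write $G(n,r)$ when $m=n$ and all the sums equal $r$.

The degree $d(u)$ of a table $u$ is the number of pairs of positive entries lying in different rows and different columns. It varies widely. For example, in $G(n,r)$ the diagonal table has degree $\binom n2$, a table of zeros and ones has degree $nr(nr-2r+1)/2$, and a table without zeros has degree $2\binom n2^2$. For fixed $n$ and growing $r$, almost all tables are of the last kind.

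Potka \cite{potka} proved that for $r>2$ any two vertices of $G(n,r)$ are joined by $\binom n2$ disjoint paths. He also showed that the diameter is $(n-1)r$. The number $\binom n2$ is dictated by the sparsest tables, and we ask how far it can be improved for all the others. There can be at most $\min\{d(u),d(v)\}$ disjoint paths between $u$ and $v$, and none is shorter than the distance $d_G(u,v)$. Our main result is that in large fiber graphs the first bound is attained exactly, by paths that attain the second up to a constant.

\begin{mainthm}
There are absolute constants $N$ and $C$ with the following property. Let $m,n\geq3$, and suppose that
\begin{enumerate}[{\normalfont (a)}]
\item $\max\{m,n\}\geq N$, or
\item at least three row sums and three column sums are at least $N$.
\end{enumerate}
Then any two distinct vertices $u,v$ of $G=G(\mathbf r,\mathbf c)$ are joined by $\min\{d(u),d(v)\}$ disjoint paths, each of length at most $d_G(u,v)+C$.
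\end{mainthm}

The theorem applies to all but finitely many of the graphs $G(n,r)$ with $n\geq3$. Between two tables without zeros, it replaces Potka's number of paths by twice its square. The constants produced by the proof are large, and we do not settle the finitely many remaining $G(n,r)$. In the appendix we show that the theorem fails for two rows, even if (a) and the analogue of (b) both hold. We also show that two large row sums and two large column sums do not suffice in (b).

Potka's theorem was evidence for a conjecture of Engstr\"om, that connectivity equals minimum degree in large fiber graphs of Gr\"obner bases. Hemmecke and Windisch \cite{hw} disproved the conjecture for general matrices. Our result shows that large two-way fibers with $m,n\geq 3$ have a much stronger property than the conjectured one. We know of no earlier lower bound for these graphs that exceeds the minimum degree. The result concerns paths only: simple random walks on fibers with growing margins are not rapidly mixing \cite{windisch}.

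A graph in which every pair $u,v$ is joined by $\min\{d(u),d(v)\}$ disjoint paths is called \emph{ideally connected} or \emph{maximally locally connected} \cite{hv,jordaan}. The closest result of our type that we know is due to Oh and Chen \cite{oc}. They construct the maximum number of disjoint paths, of nearly optimal length, in star graphs with few deleted vertices. Star graphs are regular, whereas the degrees here range from about $n^2/2$ to about $n^4/2$.

We take from \cite{potka} the idea of obtaining many paths by perturbing one shortest path with additional moves. In case (b), we send disjoint straight rays out of all the neighbours of a table and link them through grids. In case (a), the entries may be too small for a move to be repeated. There we mark each path in a few random columns and apply the local lemma. The use of the local lemma to select paths is known from routing, see for example \cite{bfu}.

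\subsection{Background from algebraic statistics}

The tables with given margins form a fiber of the independence model. The set $\B$ of moves is a Markov basis for this model, which means that all the graphs $G(\mathbf r,\mathbf c)$ are connected \cite{ds}. Up to sign, the corresponding binomials are the $2\times2$ minors of a generic matrix, and they form a reduced Gr\"obner basis \cite{sturmfels}.

A \emph{root} is a difference $e_i-e_j$ of two distinct unit vectors. The moves are the matrices $\alpha\otimes\beta=\alpha\beta^T$, where $\alpha\in\mathbb Z^m$ and $\beta\in\mathbb Z^n$ are roots. Thus $|\B|=2\binom m2\binom n2$. A move \emph{uses} its two non-zero rows and its two non-zero columns. We put $\B_0=\B\cup\{0\}$.

We will also need the classical description of tables by permutations \cite{dg,simper}. Give row $i$ a set of $r_i$ \emph{row tokens} and column $j$ a set of $c_j$ \emph{column tokens}. A bijection $\pi$ from the column tokens to the row tokens assigns a \emph{partner} to each token. It determines the table $[\pi]$ whose $(i,j)$ entry counts the tokens of column $j$ with partner in row $i$. Every table arises in this way. A \emph{swap} exchanges the partners of two column tokens. It changes $[\pi]$ by an element of $\B_0$, and every neighbour of $[\pi]$ is obtained from $\pi$ by a swap.

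\subsection{Notation from graph theory}

We follow \cite{diestel}. Paths between two given vertices are called \emph{disjoint} if they have no common inner vertex. By Menger's theorem, two non-adjacent vertices are joined by $k$ disjoint paths unless some set of fewer than $k$ other vertices separates them. A \emph{walk} may repeat vertices and may stay in place during a step. We write $U_\rho(w)$ for the set of vertices at distance at most $\rho$ from $w$, and identify a set of vertices with the subgraph it induces. We use K\H onig's theorem in the following form: if a set of cells of a matrix contains no three cells in distinct rows and distinct columns, then it is covered by two lines, each of which is a row or a column.

\section{Paths in the fiber graphs}

Throughout, $G=G(\mathbf r,\mathbf c)$ and $m,n\geq3$. We begin with three lemmas that are used in both cases of the main theorem. The first describes sums of two moves.

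\begin{lem}\label{lem:two}
Let $M$ and $D=\alpha\otimes\beta$ be moves.
\begin{enumerate}[{\normalfont (a)}]
\item Suppose that $M+tD\in\B_0$ for some integer $t\geq1$. Then either $M=\alpha\otimes\beta'$, where $\beta'$ and $\beta$ have opposite non-zero entries in some position, or $M=\alpha'\otimes\beta$, where the same holds for $\alpha'$ and $\alpha$. In both cases $M+D\in\B_0$.
\item If $M+D\notin\B_0$, then every row and column used by $M$ is non-zero in $M+D$. Hence two tables at distance two have at most $72$ common neighbours.
\end{enumerate}
\end{lem}

\begin{proof}
Write $M=\alpha'\otimes\beta'$ and let $t\geq1$. If $\alpha'\neq\pm\alpha$ and $\beta'\neq\pm\beta$, then $M+tD$ has rank two and is not in $\B_0$. Its $i$th row $\alpha'_i\beta'+t\alpha_i\beta$ is non-zero whenever $\alpha'_i\neq0$, and similarly for columns.

Otherwise we may assume by symmetry that $\alpha'=\alpha$, so that $M+tD=\alpha\otimes(\beta'+t\beta)$. If $\beta'$ and $\beta$ have opposite non-zero entries somewhere, then $\beta'+\beta$ is a root or zero, and $M+D\in\B_0$. If they do not, nothing cancels in $M+tD$. Then $M+tD\notin\B_0$, and its support contains that of $M$.

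For the last assertion, note that $M+D$ has at most four non-zero rows and four non-zero columns. Given $M+D$, this leaves at most $2\binom42^2=72$ choices of $M$.
\end{proof}

Next we choose a shortest path with few changes of direction. The proof uses the classical factorization of a permutation into two involutions, which is also used for routing in \cite{acg}.

\begin{lem}\label{lem:geodesic}
Let $d_G(u,v)=l$. There are bijections $\pi_0,\dots,\pi_l$, each obtained from the previous one by a swap, such that
\begin{enumerate}[{\normalfont (a)}]
\item the tables $w_t=[\pi_t]$ form a shortest path from $u$ to $v$;
\item every token changes its partner at most twice;
\item the sequence of steps $w_t-w_{t-1}$ consists of at most $2|\B|$ runs of equal moves.
\end{enumerate}
\end{lem}

\begin{proof}
Realize a shortest path by swaps. This gives $[\pi_0]=u$ and $[\pi_0\sigma]=v$, where $\sigma$ is a product of $l$ transpositions of column tokens. The cycle lengths $s$ of $\sigma$ therefore satisfy $\sum(s-1)\leq l$. The cycle $i\mapsto i+1$ of $\mathbb Z/s\mathbb Z$ is the product of the involutions $i\mapsto1-i$ and $i\mapsto-i$, which together consist of $s-1$ transpositions. Hence $\sigma=\sigma_1\sigma_2$ for two involutions with at most $l$ transpositions in total.

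Perform the swaps of $\sigma_1$ in a first round and those of $\sigma_2$ in a second. We obtain a walk from $u$ to $v$ with at most $l$ steps, which must be a shortest path. Within a round the swaps are disjoint. So each token changes its partner at most once in a round, and the move made by a swap does not depend on the order of the swaps. Order each round so that equal moves are consecutive.
\end{proof}

A \emph{pin} is a pair $(x,y)$ of a column token and a row token. To \emph{apply} it to $\pi$ is to swap the partners of $x$ and $\pi^{-1}(y)$, doing nothing if $\pi(x)=y$. Let $\mu$ be a list of pins in which no token is repeated, and let $\pi^\mu$ be the result of applying them in order. Then $\pi^\mu(x)=y$ for every pin $(x,y)$ of $\mu$.

\begin{lem}\label{lem:pin}
If $\pi$ and $\pi'$ differ by at most one swap, then so do $\pi^\mu$ and $\pi'^{\mu}$.
\end{lem}

\begin{proof}
It suffices to treat a single pin $(x,y)$. Let $\pi$ and $\pi'$ differ at the column tokens $x'$ and $x''$. If $\{x',x''\}$ is disjoint from $\{x,\pi^{-1}(y)\}$, then the two operations commute. Otherwise the set $\{x,x',x'',\pi^{-1}(y)\}$ has at most three elements. The two new bijections agree outside this set and also at $x$, so they differ in at most two places.
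\end{proof}

We now turn to large margins. Until the end of the proof of Theorem~\ref{thm:margins}, put
\[
K=|\B|,\qquad L=(mn)^2,\qquad R=(mn)^3,
\]
so that $L\geq2K+2$ and $R\geq9L$, and assume that
\begin{equation}\label{eq:large}
\text{three row sums and three column sums are at least }17(mn)^4.
\end{equation}
A cell of a table $w$ is \emph{heavy} if its entry is at least $51R$. A move is \emph{heavy at $w$} if both cells that it decreases are heavy. By \eqref{eq:large}, at least three rows and three columns of $w$ contain heavy cells. So the heavy cells are not covered by two rows or by two columns. By K\H onig's theorem, after renumbering the rows and columns, one of the following holds.
\begin{enumerate}[(I)]
\item The cells $(1,1),(2,2),(3,3)$ are heavy.
\item The cells $(1,2),(3,2),(2,1),(2,3)$ are heavy.
\end{enumerate}
Let $\varepsilon=-1$ in case (I) and $\varepsilon=1$ in case (II). For $i,j\in\{1,2\}$, define
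\begin{equation}\label{eq:frame}
\alpha_i=e_i-e_{i+1},\qquad\beta_j=\varepsilon(e_j-e_{j+1}),\qquad E_{ij}=\alpha_i\otimes\beta_j.
\end{equation}
In both cases $E_{11}$ and $E_{22}$ are heavy at $w$. In case (I), so is the move $E_{11}+E_{12}+E_{21}+E_{22}$. In case (II), so are $-E_{12}$ and $-E_{21}$.

A \emph{segment} is a path in $G$ of the form $y,y+D,\dots,y+(L-1)D$, where $D$ is a move.

\begin{lem}\label{lem:rays}
Assume \eqref{eq:large}. For every table $w$ there are $d(w)$ segments in $U_L(w)\setminus\{w\}$, one starting at each neighbour of $w$, no two of which have a common vertex.
\end{lem}

\begin{proof}
We assign to each $M\in\B$ a move $f(M)$, heavy at $w$, so that the rays
\[
\{M+tf(M):t=0,1,2,\dots\},\qquad M\in\B,
\]
avoid $0$ and each other. This suffices: if $w+M$ is a table, then so is $w+M+tf(M)$ for $0\leq t<L$.

If $M+E_{11}\notin\B_0$, let $f(M)=E_{11}$. If $M+E_{11}\in\B_0$ but $M+E_{22}\notin\B_0$, let $f(M)=E_{22}$. By Lemma~\ref{lem:two}(a), each of these rays meets $\B_0$ only in its starting point. In particular, two of them with the same direction do not meet. If two with different directions meet, then
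\[
M=M'-tE_{11}+t'E_{22}
\]
with $t,t'\geq1$ and $M'+E_{11}\in\B_0$. By Lemma~\ref{lem:two}(a) and the symmetry between rows and columns, we may assume that $M'=\alpha_1\otimes\beta'$, where $\beta'$ and $\beta_1$ have opposite non-zero entries somewhere. The first row of $M$ is then $\beta'-t\beta_1$. It has an entry of absolute value $1+t$, which is impossible.

There remain the moves $M$ for which both $M+E_{11}$ and $M+E_{22}$ lie in $\B_0$. Such a move shares its pair of rows with one of $E_{11},E_{22}$ and its pair of columns with the other. Hence it is $\pm E_{12}$ or $\pm E_{21}$. Since $\alpha_1+\alpha_2$ and $\beta_1+\beta_2$ are roots, while $\alpha_1-\alpha_2$ and $\beta_1-\beta_2$ are neither roots nor zero, the remaining moves are exactly $E_{12}$ and $E_{21}$.

Represent $\sum x_{ij}E_{ij}$ by the $2\times2$ matrix $x=(x_{ij})$. The sum has the same rank as $x$, and up to sign the $x_{ij}$ are the corner entries of its upper left $3\times3$ block. So if the sum lies in $\B_0$, then $\det x=0$ and all $|x_{ij}|\leq1$.

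In case (I), let $f(E_{12})=f(E_{21})=E_{11}+E_{12}+E_{21}+E_{22}$. In case (II), let $f(E_{12})=-E_{21}$ and $f(E_{21})=-E_{12}$. The points on the ray from $E_{12}$ are represented by
\[
\begin{pmatrix}t&t+1\\t&t\end{pmatrix}\ \text{ in case (I)},\qquad
\begin{pmatrix}0&1\\-t&0\end{pmatrix}\ \text{ in case (II)},
\]
and the points on the ray from $E_{21}$ by the transposes. These two rays avoid $0$ and each other. For $t\geq1$, no change of a single diagonal entry turns one of these matrices into a representative of an element of $\B_0$. Indeed, the entry $t+1$ remains in case (I), and the determinant remains $t$ in case (II). Hence the two rays also avoid all the rays in the directions $E_{11}$ and $E_{22}$.
\end{proof}

The next lemma links segments. It rests on the standard observation that the intact lines of a grid form a connected set.

\begin{lem}\label{lem:link}
Assume \eqref{eq:large}. Let $w$ be a table and $X$ a set of at most $K$ tables. All the segments in $U_{50R}(w)$ that avoid $X$ lie in one component of $U_{51R}(w)-X$.
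\end{lem}

\begin{proof}
Let $E=E_{11}$ and $E'=E_{22}$ be the heavy moves at $w$ from \eqref{eq:frame}. For $y\in U_{50R}(w)$, consider the grid
\[
\{y+iE+jE':0\leq i,j<L\}.
\]
Since $50R+2L\leq51R$, it consists of tables and lies in $U_{51R}(w)$. In each of its two directions, at least $L-K>L/2$ of its lines avoid $X$. The union $Z(y)$ of all the lines avoiding $X$ is therefore connected and contains more than half of the grid.

If $y,y'\in U_{50R}(w)$ are adjacent, it follows that for some $(i,j)$ we have both $y+iE+jE'\in Z(y)$ and $y'+iE+jE'\in Z(y')$. These two tables are adjacent. As $U_{50R}(w)$ is connected, all the sets $Z(y)$ lie in one component of $U_{51R}(w)-X$.

Let $S\subseteq U_{50R}(w)$ be a segment avoiding $X$. One of $E,E'$, say $E$, is not parallel to $S$. No two of the $L$ segments in direction $E$ that start at the vertices $y\in S$ meet, so one of them avoids $X$. Its starting point $y$ lies in $S\cap Z(y)$.
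\end{proof}

\begin{thm}\label{thm:margins}
Let $m,n\geq3$, and suppose that three row sums and three column sums are at least $17(mn)^4$. Then any two distinct tables $u,v$ are joined by $\min\{d(u),d(v)\}$ disjoint paths of length at most $d_G(u,v)+C_{m,n}$, where $C_{m,n}$ depends only on $m$ and $n$.
\end{thm}

\begin{proof}
Let $k=\min\{d(u),d(v)\}\leq K$ and $l=d_G(u,v)$. We will apply Menger's theorem in a subgraph with only $kl+O_{m,n}(1)$ vertices.

\step{Parallel paths} Number the three large rows and the three large columns $1,2,3$. Let $A$ be the matrix with entries $5R$ in the upper left $3\times3$ block and zeros elsewhere. Choose a list $\mu$ of $45R$ pins without repeated tokens, $5R$ for each cell of the block. Apply it to the bijections of Lemma~\ref{lem:geodesic}. By Lemma~\ref{lem:pin}, we get a walk of length at most $l$ from some $u'\in U_{45R}(u)$ to some $v'\in U_{45R}(v)$, through tables that are entrywise at least $A$.

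These tables form a translate of a fiber graph. By Lemma~\ref{lem:geodesic} for that graph, we can replace the walk by a path through such tables with length at most $l$ and at most $2K$ runs. Let $F_1,\dots,F_4$ be linearly independent moves supported in the block. Attach a segment in direction $F_1$ at each end of the path. The resulting connected set $P$ has at most $l+2L$ vertices, and it is covered by at most $2K+2\leq L$ straight lines.

Let $\Omega$ be the set of the $R^4$ matrices $\sum x_iF_i$ with integers $0\leq x_i<R$. Since $4R+L\leq5R$, each translate $P+\omega$ with $\omega\in\Omega$ consists of tables, and its two attached segments lie in $U_{50R}(u)$ and $U_{50R}(v)$ respectively. The difference set $P-P$ is covered by $L^2$ affine planes, and an affine plane contains at most $R^2$ points of $\Omega$. Thus each translate meets at most $L^2R^2$ translates, itself included. As $KL^2R^2<L^3R^2=R^4$, we can greedily choose $k$ translates of which no two meet.

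Let $H$ be the subgraph induced by these $k$ translates, $U_{51R}(u)$ and $U_{51R}(v)$. All degrees are at most $K$, so $|H|\leq kl+O_{m,n}(1)$.

\step{The number of paths} Suppose first that $l\geq2$. Let $X$ be a set of fewer than $k$ vertices other than $u$ and $v$. It misses one of the segments that Lemma~\ref{lem:rays} gives at $u$, one of those at $v$, and one of the $k$ translates. Lemma~\ref{lem:link}, applied at $u$ and at $v$, joins the two segments to this translate in $H-X$. So $X$ does not separate $u$ from $v$ in $H$.

Suppose now that $l=1$. Let $X$ be a set of at most $k-2$ vertices other than $u$ and $v$. One of the segments at $u$ avoids $X\cup\{v\}$, and one of those at $v$ avoids $X\cup\{u\}$. Both therefore avoid $X\cup\{u,v\}$, and both lie in $U_{50R}(u)$. Lemma~\ref{lem:link} joins them in $H-(X\cup\{u,v\})$. So $X$ does not separate $u$ from $v$ in $H$ with the edge $uv$ removed.

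In both cases Menger's theorem gives $k$ disjoint $u$--$v$ paths in $H$, counting the edge $uv$ when $l=1$.

\step{The lengths} Each of the $k$ paths has at least $l-1$ inner vertices. Hence each has at most $|H|-(k-1)(l-1)\leq l+O_{m,n}(1)$ vertices.
\end{proof}

We now drop assumption \eqref{eq:large}. For tables with many columns, we use the following form of the local lemma of Erd\H os and Lov\'asz.

\begin{lem}\label{lem:lll}
Let $P_1,\dots,P_k$ be independent random subsets of a finite set, and suppose that $\sum_{b\neq a}\Pr(P_a\cap P_b\neq\emptyset)\leq1/8$ for every $a$. Then with positive probability no two of the sets meet.
\end{lem}

\begin{proof}
The general local lemma \cite[Lemma 5.1.1]{as} states that finitely many events $\mathcal E$ can all be avoided with positive probability if there are numbers $x_{\mathcal E}\in[0,1)$ with $\Pr(\mathcal E)\leq x_{\mathcal E}\prod(1-x_{\mathcal E'})$, where the product runs over the neighbours $\mathcal E'$ of $\mathcal E$ in a dependency graph. Take the events $P_a\cap P_b\neq\emptyset$, join two of them if they share an index, and put $x_{\mathcal E}=2\Pr(\mathcal E)$. Each product is at least $1-2(1/8+1/8)=1/2$.
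\end{proof}

\begin{thm}\label{thm:columns}
There is an $n_0$ such that the following holds whenever $3\leq m\leq n$ and $n\geq n_0$, for all positive margins. Any two distinct tables $u,v$ are joined by $\min\{d(u),d(v)\}$ disjoint paths of length at most $d_G(u,v)+100$.
\end{thm}

\begin{proof}
All implied constants in this proof are absolute. Let $l=d_G(u,v)$, and fix $\pi_t$ and $w_t$ as in Lemma~\ref{lem:geodesic}. Note that $2|\B|\leq n^4$.

We first take all the $u$--$v$ paths of length at most two. Let $k\leq n^4$ be the number of paths still missing. There are distinct neighbours $p_1,\dots,p_k$ of $u$ outside $U_1(v)$, and distinct neighbours $q_1,\dots,q_k$ of $v$ outside $U_1(u)$. Put $W=U_1(u)\cup U_1(v)$. It suffices to find walks $P_a$ from $p_a$ to $q_a$, of length at most $l+98$ and with inner vertices outside $W$, no two of which meet. We construct them independently at random and apply Lemma~\ref{lem:lll}.

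\step{Pins in random columns} Let row $1$ have the largest sum, and put $h=r_2+\dots+r_m$. We define a number $g$ and a bounded set $Y$ of row tokens.
\begin{itemize}
\item If $h<70$, let $g=2$, and let $Y$ consist of all the row tokens outside row $1$.
\item If $h\geq70$, let $g=11$. Choose three tokens from three different rows. Then choose $33$ further disjoint pairs of tokens, the two tokens of each pair lying in different rows. This is possible because, as long as fewer than $h$ tokens have been taken, the others do not all lie in one row. Form disjoint sets $Y_1,\dots,Y_{11}$ of three pairs each, add the first three tokens to $Y_1$, and let $Y$ be the union. Each $Y_s$ has at least three tokens outside any given row, and $Y_1$ meets at least three rows.
\end{itemize}
Fix also one token $x_j$ in each column $j$. These choices do not depend on $a$.

Now fix $a$. Choose $\pi_{-1}$ one swap from $\pi_0$ with $[\pi_{-1}]=p_a$, and $\pi_{l+1}$ one swap from $\pi_l$ with $[\pi_{l+1}]=q_a$. Call a column \emph{free} if
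\begin{itemize}
\item it is not used by $p_a-u$, by $q_a-v$, or by any of the first $13$ or last $13$ steps of the path $w_0,\dots,w_l$, and
\item it does not contain $\pi_t^{-1}(y)$ for any $y\in Y$ and $-1\leq t\leq l+1$.
\end{itemize}
By Lemma~\ref{lem:geodesic}(b), all but $O(1)$ columns are free. Choose a sequence $j_1,\dots,j_g$ of distinct free columns uniformly at random. This is the only random choice in $P_a$. The probability that at least $i$ of these columns lie in a given set of $O(1)$ columns is $O(n^{-i})$.

Every vertex of $P_a$ will have the form $z=[\pi_t^\mu]$. Here $-1\leq t\leq l+1$, and $\mu$ contains for each $s$ at most one pin $(x_{j_s},y_s)$, with distinct $y_s\in Y$. Since the columns $j_s$ are free, the swaps made by these pins are disjoint. Their order is thus irrelevant, and $z=[\pi_t]+\sum D_s$, where the sum runs over the pins of $\mu$ and
\begin{equation}\label{eq:D}
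D_s=\bigl(e_{\mathrm{row}(y_s)}-e_{\mathrm{row}(\pi_t(x_{j_s}))}\bigr)\otimes\bigl(e_{j_s}-e_{\mathrm{col}(\pi_t^{-1}(y_s))}\bigr).
\end{equation}
The pin is \emph{visible} if the two rows in \eqref{eq:D} differ. Then $D_s$ is a move, and otherwise $D_s=0$. Adding or removing a pin is one step of a walk in $G$. By Lemma~\ref{lem:pin}, so is increasing $t$ by one.

The \emph{base} of $z$ is $w_t$, read as $w_0$ for $t=-1$ and as $w_l$ for $t=l+1$. The \emph{offset} of $z$ is $z$ minus its base. The vertex $z$ has distance at most $12$ from its base. For each pin of $\mu$, the offset agrees with $D_s$ in column $j_s$.

\step{The walks} Suppose first that $h<70$. Then the partners of $x_{j_1}$ and $x_{j_2}$ always lie in row $1$. Take $y_1$ in row $2$ and $y_2$ in row $3$. The two pins are always visible, and their moves use the row pairs $\{1,2\}$ and $\{1,3\}$. Start at $t=-1$ and add the two pins, beginning with one whose row pair differs from that of $p_a-u$. Increase $t$ to $l+1$. Then remove the pins, ending with one whose row pair differs from that of $q_a-v$. This walk has length $l+6$.

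Suppose now that $h\geq70$. Choose \emph{entry pins} $(x_{j_s},y_s)$ with $y_s\in Y_s$, for $s=1,\dots,11$, such that
\begin{itemize}
\item each of them is visible at $t=-1$, and $y_s$ has the same partner in $\pi_{-1}$ as in $\pi_0$;
\item the row pair of $D_1$ differs from that of $p_a-u$.
\end{itemize}
The first condition excludes one row and two further tokens, so it can be met. The second is automatic if the partner of $x_{j_1}$ lies in a row not used by $p_a-u$. Otherwise take $y_1\in Y_1$ in a row not used by $p_a-u$, which meets both conditions. Choose \emph{exit pins} in the same way, using $\pi_{l+1}$, $\pi_l$ and $q_a-v$. The walk has four stages.
\begin{enumerate}[1.]
\item At $t=-1$, add the entry pins in the order $1,\dots,11$.
\item Increase $t$ step by step to $l+1$. After each step, remove each pin $(x_{j_s},y_s)$ that is no longer visible, and replace it by a visible pin $(x_{j_s},y)$ with $y\in Y_s$.
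\item Replace the pins, one at a time, by the exit pins.
\item Remove the exit pins in the order $11,\dots,1$.
\end{enumerate}
A pin can cease to be visible only when $x_{j_s}$ changes its partner. This happens to at most two pins in one step, and at most twice for each $s$. So at least nine pins are visible throughout stages 2 and 3, and the length is at most $11+(l+2+44)+22+11=l+90$.

In both cases, every inner vertex of $P_a$ has a visible pin.

\step{Avoiding the neighbours of $u$ and $v$} Suppose that an inner vertex $z$ of $P_a$ satisfies $z-w\in\B_0$, where $w\in\{u,v\}$. The base of $z$ is within distance $13$ of $w$, so it agrees with $w$ in all free columns. Hence $z-w$ agrees with $D_s$ in column $j_s$ for each visible pin. It follows that $z-w$ is a move, that the number $i$ of visible pins is $1$ or $2$, and that their moves use the same two rows as $z-w$. If $h<70$, this forces $i=1$.

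Thus $z$ occurs while the first pins are added or the last ones are removed. By symmetry, assume the former, and number the pins in the order they are added. Then $z=p_a+D_1+\dots+D_i$, and
\[
p_a-w=(z-w)-D_1-\dots-D_i=\alpha\otimes\gamma,
\]
where $\alpha$ is a root supported on the two rows of $D_1$ and $\gamma$ is a sum of $i+1$ roots. Of the $2i+2$ non-zero entries of these roots, $2i$ cancel in the positions $j_1,\dots,j_i$. So $\gamma$ is a root or zero. For $w=v$, this contradicts $p_a\notin U_1(v)$. For $w=u$, it shows that $p_a-u$ and $D_1$ use the same rows, contrary to our choice.

Hence all inner vertices lie outside $W$. In particular, two walks can meet only in inner vertices. Call an inner vertex \emph{deep} if it has at least nine visible pins, and \emph{shallow} otherwise.

\step{Intersections at deep vertices} Fix $b\neq a$ and condition on $P_b$. By \eqref{eq:D} and Lemma~\ref{lem:geodesic}(b), the vertices of $P_b$ have only $O(1)$ different offsets. Suppose that a deep vertex $z$ of $P_a$, with base $w_t$, is also a vertex of $P_b$, with base $w_{t'}$. Then $|t-t'|\leq24$, because $w_0,\dots,w_l$ is a shortest path. The offset of $z$ in $P_a$ is
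\[
z-w_t=(z-w_{t'})+(w_{t'}-w_t).
\]
A block of at most $24$ consecutive steps either lies within one run or crosses a boundary between runs. By Lemma~\ref{lem:geodesic}(c), the difference $w_{t'}-w_t$ therefore has only $O(n^4)$ possible values, however large $l$ is.

So $z-w_t$ belongs to a list of $O(n^4)$ matrices determined by $P_b$, each with $O(1)$ non-zero columns. Nine of the random columns of $P_a$ must be among the non-zero columns of one matrix in the list. This has probability $O(n^4\cdot n^{-9})=O(n^{-5})$. The same bound holds with $a$ and $b$ exchanged. Since $k\leq n^4$, the intersections involving a deep vertex of either walk contribute $O(1/n)$ to the sum in Lemma~\ref{lem:lll}.

\step{Intersections at shallow vertices} Each walk has $O(1)$ shallow vertices. For $h\geq70$, they are the first eight and the last eight inner vertices. For $h<70$ we have $l\leq h$, since applying the $h$ pins $(\pi_l^{-1}(y),y)$, $y\in Y$, to $\pi_0$ produces the table $v$. By conditioning on $P_a$, it is therefore enough to show that for every table $z$,
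\begin{equation}\label{eq:load}
\sum_b\Pr(z\text{ is a shallow vertex of }P_b)=O(1/n).
\end{equation}

Let $h\geq70$. By symmetry we only treat stage 1, where $z=p_b+D_1+\dots+D_i$ with $1\leq i\leq8$. Then $z-u$ has at most $18$ non-zero columns, and $j_1,\dots,j_i$ are among them. Given $z$, there are thus $O(1)$ possibilities for $i$ and the pins $(x_{j_s},y_s)$, $s\leq i$. By the choice of the entry pins, $D_s$ can be computed from \eqref{eq:D} with $t=0$, without knowing $b$. So each possibility determines $p_b$, and hence $b$. Each has probability $O(1/n)$, and \eqref{eq:load} follows.

Let $h<70$. Every move decreases a cell outside row $1$, so $k\leq d(u)\leq h(n+h)=O(n)$. The table $z$ has positive entries outside row $1$ in at most $h$ columns, and these include the column $j_s$ of each of its pins. Vertices with two pins therefore contribute $O(n)\cdot O(n^{-2})$ to \eqref{eq:load}. A vertex with one pin lies outside $W$ and is adjacent to $p_b$ or $q_b$. By Lemma~\ref{lem:two}(b), only $O(1)$ indices $b$ are possible for a given $z$, and each contributes $O(1/n)$. This proves \eqref{eq:load}.

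Altogether $\sum_{b\neq a}\Pr(P_a\cap P_b\neq\emptyset)=O(1/n)$ for every $a$. For large $n$ this is at most $1/8$, and Lemma~\ref{lem:lll} completes the proof.
\end{proof}

The two theorems combine to give the main result.

\begin{thm}\label{thm:main}
There are absolute constants $N$ and $C$ with the following property. Let $m,n\geq3$, and suppose that
\begin{enumerate}[{\normalfont (a)}]
\item $\max\{m,n\}\geq N$, or
\item at least three row sums and three column sums are at least $N$.
\end{enumerate}
Then any two distinct vertices $u,v$ of $G=G(\mathbf r,\mathbf c)$ are joined by $\min\{d(u),d(v)\}$ disjoint paths, each of length at most $d_G(u,v)+C$.
\end{thm}

\begin{proof}
Let $N=17n_0^8$, and let $C$ be the maximum of $100$ and the constants $C_{m,n}$ with $3\leq m\leq n<n_0$. After transposing, we may assume that $m\leq n$. If $n\geq n_0$, apply Theorem~\ref{thm:columns}. Otherwise (b) holds, and Theorem~\ref{thm:margins} applies.
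\end{proof}

We finish with a consequence for distances and the diameter of $G(n,r)$.

\begin{prop}
Let $n\geq3$ and $\max\{n,r\}\geq N$, and let $X$ be a set of vertices of $G=G(n,r)$. All the vertices outside $X$ whose degree in $G$ exceeds $|X|$ lie in one component of $G-X$, and deleting $X$ increases the distances between them by at most $C$. In particular, if $|X|<\binom n2$, then $G-X$ has diameter at most $(n-1)r+C$.
\end{prop}

\begin{proof}
For two such vertices, Theorem~\ref{thm:main} gives more than $|X|$ disjoint paths, and one of them avoids $X$. The last statement follows because $G(n,r)$ has minimum degree $\binom n2$ and diameter $(n-1)r$ \cite{potka}.
\end{proof}

\section*{Appendix}

Two examples show why Theorem~\ref{thm:main} needs hypotheses. In both, the required number of paths does not exist, whatever their lengths.

\step{Two rows} Let $n\geq2$ and $s\geq4$. Consider the $2\times n$ tables with row sums $(s,(n-1)s)$ and all column sums $s$. A table is determined by its first row, which can be any non-negative integer vector with sum $s$. A move transfers one unit between two coordinates. The vertices
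\[
u=(s-1)e_1+e_2,\qquad v=e_1+(s-1)e_2
\]
are not adjacent, and both have degree $2n-2$. The vertex $se_1$ is a neighbour of $u$, and all its other neighbours $(s-1)e_1+e_j$ are adjacent to $u$. Hence the $2n-3$ neighbours of $u$ other than $se_1$ separate $u$ from $v$. So the graph is not ideally connected, although the number of columns and all the margins can be arbitrarily large.

\step{Two large rows and two large columns} Let $\mathbf r=\mathbf c=(s,s,1)$ with $s\geq5$. For $1\leq t\leq s-2$, the table
\[
u_t=\begin{pmatrix}t&s-1-t&1\\s-1-t&t+1&0\\1&0&0\end{pmatrix}
\]
has degree $\binom62-4-4=7$. There are five ways to fill in the last row and last column of a table, so at most five tables have upper left entry $2$. A move changes this entry by at most one. These tables therefore separate $u_1$ from $u_3$.

\medskip
Neither example is a graph $G(n,r)$ with $n\geq3$. Theorem~\ref{thm:main} leaves finitely many cases of the following question open.

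\begin{question}
Is $G(n,r)$ ideally connected for all $n\geq3$ and $r\geq1$?
\end{question}

\end{document}
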